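# Road clearance when not all relief demand can be met on time: the trade-off between clearance speed and late deliveries

Claude

*Autonomous unpublished manuscript*

## Abstract

After a disaster, blocked roads often cannot be cleared fast enough to meet all deadlines for relief goods. We study this situation in the model of Briskorn, Kimms and Olschok, which has one clearance team, one divisible good, uncapacitated undirected roads and no travel times. For every network and every $0<\varepsilon\le1$, we compute in polynomial time a clearance sequence that, executed $O(1/\varepsilon)$ times faster, has at most $1+\varepsilon$ times the late demand of an optimal sequence at normal speed. If times are encoded in binary, speed $\Omega(1/\varepsilon)$ is necessary unless P = NP, even on trees. For total tardiness, and for priority-weighted late demand with a common deadline, a constant speed suffices to match the optimum with no loss. This also yields a constant-factor approximation for the partial version of generalized point-to-point connection, and one sequence that makes every amount of goods deliverable within a constant factor of the earliest possible time.

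**Keywords** Humanitarian logistics · Disaster road clearance · Distribution of relief goods · Approximation algorithms · Resource augmentation

## 1 Introduction

In the first days after a disaster, relief goods and the people who need them are often separated by blocked roads. The order in which these roads are cleared decides which stocks can reach which locations in time. Briskorn et al. (2020) capture this in the Basic Simultaneous Road Clearance and Distribution Problem (BSRCDP). They prove that it is strongly NP-complete to decide whether all deadlines can be met, and they solve instances with up to 25 components by branch and bound.

Many of the instances they generate are infeasible and are excluded from their study. A planner who faces such an instance needs a sequence that leaves as little demand late as possible. Since it is hard to decide whether this amount can be zero, no approximation ratio is possible in the usual sense. We therefore ask how much faster a team has to work for an efficiently computable plan to be about as good as the best plan at normal speed.

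The main difficulty is choosing which demand to give up. A missed demand leaves goods in stock, and these goods can make later clearance work unnecessary. Thus, deadlines that are far apart cannot be treated independently.

We obtain the following results under the assumptions of BSRCDP, which are recalled in Sect. 3.1. All algorithms are deterministic, run in polynomial time and apply to arbitrary networks.

1. **Arbitrary deadlines.** Speed $O(1/\varepsilon)$ suffices for at most $1+\varepsilon$ times the minimum late amount (Theorem 2). For times encoded in binary, this is optimal up to a constant factor unless P = NP (Theorem 1).
2. **A common deadline.** Given a clearance budget $B$ and arbitrary priorities, we find roads with total clearance time at most $140B$ that serve at least as much weighted demand as the best roads within budget $B$ (Theorem 3).
3. **Consequences.** The clearance time needed to deliver a prescribed amount can be approximated within factor 140, and one sequence is within factor 560 for all amounts at once. With arbitrary deadlines and sufficient total supply, speed 560 suffices to match the minimum total tardiness (Corollary 1).

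Related work is reviewed in Sect. 2. Section 3 contains the problem statement and the lower bound. A linear model is introduced in Sect. 4 and used for arbitrary deadlines in Sect. 5. Section 6 treats a common deadline, and Sect. 7 concludes.

## 2 Literature overview

We first consider work on restoration schedules. Nurre et al. (2012) and Kalinowski et al. (2015) add arcs to a capacitated network so as to maximize cumulative flow. Çelik et al. (2015) study debris clearance under uncertainty and mention penalties for unsatisfied demand. Averbakh and Pereira (2015) connect nodes to a depot subject to due dates. The comparison of a faster algorithm with a slower optimum goes back to Kalyanasundaram and Pruhs (2000).

With one strict deadline, BSRCDP becomes the generalized point-to-point connection problem (GP2P). It asks for a cheapest edge set in which every component has at least as much supply as demand. Logarithmic ratios are due to Even et al. (2005), Hajiaghayi et al. (2016), Friggstad et al. (2025) and Nutov and Vaknin (2025).

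The closest work is by Zhao and Xiao (2026), who give an $(8+\varepsilon)$-approximation for GP2P. Combined with the doubling technique of Blum et al. (1994), it meets all deadlines of a *feasible* instance at constant speed. It requires that the demand to be served is given. Theorems 2 and 3 remove this requirement, and both contain a constant-factor approximation for GP2P as the case of optimum value zero. We know of no earlier constant-speed guarantee for the late amount with many deadlines, and of no earlier constant ratio for partial GP2P.

Several ideas are borrowed. From Zhao and Xiao (2026) we take the aggregation of nodes by a Gomory–Hu tree of a fractional solution, the search for such a solution by violated inequalities, and the deletion of comparison edges in Lemma 7. Their algorithm is also a subroutine in Sect. 5. Supplies are truncated as in the knapsack cover inequalities of Carr et al. (2000), and tours are split as in Haimovich and Rinnooy Kan (1985). Bansal and Khot (2010) derive scheduling lower bounds from almost partite hypergraphs, and our reduction is in that spirit.

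## 3 Problem description and complexity results

### 3.1 The problem with soft deadlines

Let $G=(V,E)$ be a connected undirected graph whose edges are the blocked roads. Locations joined by unblocked roads have been contracted, as in Briskorn et al. (2020). Edge $e$ has a clearance time, or cost, $c_e\ge1$. Node $u$ has a supply $s_u\ge0$. Each demand $j$ has a node, an amount $d_j\ge1$ and a deadline $t_j\ge1$. All data are integers encoded in binary. The original model has $c_e=1$ and subdivides longer roads, so our algorithms apply to it as well.

One team clears the edges in a sequence $\omega$. At *speed* $\sigma$, edge $e$ takes time $c_e/\sigma$. Goods are divisible and move instantly, in any amount, along cleared edges. Each unit of supply can be used once, and the team can start on any edge at any time.

Let $\mathrm{late}_\sigma(\omega)$ be the total demand minus the largest amount that can be delivered on time. It can be found by a maximum flow computation. Our benchmark is
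$$\mathrm{OPT}=\min_\omega \mathrm{late}_1(\omega).$$

For a vector $b$ and a set $X$, we write $b(X)$ for the sum of $b$ over $X$. Moreover, $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$, and $\delta(S)$ is the set of edges with exactly one end in $S$. An edge set $F$ *covers* $b\in\mathbb R^V$ if $b(C)\ge0$ for every component $C$ of $(V,F)$.

### 3.2 A reduced problem formulation

Demand $j$ belongs to *phase* $k\in\{0,\dots,K\}$ if $2^{k-1}<t_j\le2^k$, where $K=\lceil\log_2\max_jt_j\rceil$. Let $b_k(u)$ be $s_u$ minus the demand at $u$ in phases $0,\dots,k$.

Fix an optimal sequence together with optimal deliveries. Let $F_k^*$ be the set of edges cleared by time $2^k$, and let $h^*(u)$ be the late amount at node $u$. Timely deliveries for phases $0,\dots,k$ stay within components of $F^*_k$. Hence
$$c(F_k^*)\le2^k,\qquad h^*(V)=\mathrm{OPT},\qquad F_k^*\text{ covers }b_k+h^*. \tag{1}$$
Conversely, it suffices to find a vector $h$ of fictitious supplies and one cover per phase.

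**Lemma 1** *Let $h\ge0$ and $\rho\ge1$. Suppose that, for every $k$, $F_k$ covers $b_k+h$ and $c(F_k)\le\rho2^k$. Then clearing $F_0,F_1,\dots,F_K$ in this order at speed $4\rho$ gives a late amount of at most $h(V)$.*

*Proof* The set $F_0\cup\dots\cup F_k$ is cleared by time $2^{k-1}$, and it covers $b_k+h$. Add $h$ to the supplies and serve phase $k$ at time $2^{k-1}$. All earlier deliveries stay within the current components, so each component has enough goods left. Finally, cancel the deliveries of fictitious goods. □

### 3.3 Complexity results

We use the following theorem of Guruswami and Lee (2018). For all integers $Q,r\ge2$ and every $\eta>0$, it is NP-hard to distinguish two cases for a $Qr$-uniform hypergraph.

- *Yes:* there is an $r$-coloring in which every hyperedge has at least $Q-1$ vertices of each color.
- *No:* every vertex set of measure at least $\eta$ contains a hyperedge.

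**Theorem 1** *Let $\sigma\ge1$ be a fixed integer. Unless P = NP, no polynomial-time algorithm always finds a sequence $\omega$ with*
$$\mathrm{late}_\sigma(\omega)\le\Big(1+\frac1{2\sigma+1}\Big)\mathrm{OPT}.$$
*This holds even on trees, with clearance times and deadlines encoded in binary.*

*Proof* Take $Q=r=2\sigma+1$ and $\eta=1/r^2$. Represent the vertex measure by integer weights $m_u$ with sum $M$. Let $H_1,\dots,H_n$ be the hyperedges, and put $p_l=(r^2+1)^l$. Note that $\sum_{i<l}r^2p_i\le p_l$.

Each vertex $u$ becomes a hub. For each $H_l\ni u$, the hub receives a demand $m_u$ with deadline $2rp_l$. It also receives a leaf with supply $m_u$, attached by an edge of *type* $l$ and cost $p_l$. The hubs are joined in a path by edges of cost $2\sigma rp_n+1$, which cannot be cleared by any deadline.

In the yes case, let $I$ be a color class of weight at least $M/r$. It meets each hyperedge in at most $r^2-(r-1)^2=2r-1$ vertices. Clear the leaf edges by increasing type, and within each type begin with those at hubs in $I$. These are finished by time $p_l+(2r-1)p_l$, so the hubs in $I$ have no late demand. All edges of type $l$ are finished by time $p_{l+1}$. Every other hub can therefore give up its first demand and serve each later one from the leaf of the preceding demand. Hence $\mathrm{OPT}\le(1-1/r)M$, and the algorithm would return a late amount of at most $(1-1/r^2)M$.

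In the no case, consider any sequence at speed $\sigma$. By time $2rp_l$, it has done less than $r^2p_l$ work. So it has finished no edge of a higher type, and it has not finished all $r^2$ edges of type $l$. A hub $u$ whose edge of type $l$ is unfinished at this time has a late amount of at least $m_u$. The hubs for which this never happens contain no hyperedge, so their weight is below $M/r^2$. The late amount exceeds $(1-1/r^2)M$, which separates the two cases. □

## 4 Mathematical model

### 4.1 Known tools

**Fact 1** (Zhao and Xiao 2026) *If an integer vector has a cover, a cover of at most 9 times the minimum cost can be found in polynomial time.*

**Fact 2** (Friggstad et al. 2025, building on Garg 2005) *Given a root, nonnegative node prizes and a quota, the cheapest rooted tree that collects the quota can be approximated within factor $5/2$ in polynomial time.*

**Fact 3** (Bang-Jensen et al. 1995; see also Post and Swamy 2015) *Suppose that rational edge capacities $\xi$ admit, for each node $i$ separately, a flow of value $y_i\le1$ from $v$ to $i$. Then there is a random tree containing $v$ that has expected cost at most $2c\cdot\xi$ and contains each $i$ with probability at least $y_i$.*

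This is their arborescence packing theorem, applied with both orientations of every edge.

**Fact 4** (Zinkevich 2003) *Let $P\subseteq[0,1]^N$ be a nonempty polytope given by rational inequalities. Suppose that a polynomial-time routine returns a vector $g(x)\in[0,\Lambda]^N$ for each rational $x\in P$. For $\eta>0$, in time polynomial in the input size, $\Lambda$ and $1/\eta$, one can generate $x^1,\dots,x^m\in P$ with*
$$\frac1m\sum_{l=1}^m g(x^l)\cdot(z-x^l)\le\eta\qquad\text{for all }z\in P.$$

This is the regret bound for online gradient ascent with lazy projection. Each projection is a convex quadratic program. Rounding the gradients to multiples of $\eta/(4N)$ keeps all numbers of polynomial size.

### 4.2 Aggregating nodes into classes

Let $x\in[0,1]^E$ and $\theta>0$. Two nodes are in the same *class* if every cut that separates them has $x$-value greater than $\theta$.

**Lemma 2** (after Zhao and Xiao 2026) *In polynomial time one can find:*

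*(a) an edge set of cost at most $2c\cdot x/\theta$ that connects the nodes of each class;*

*(b) a rooted tree on the classes with $x(\delta(S_v))\le\theta$ for every class $v$, where $S_v$ is the union of $v$ and its descendants.*

*Proof* The vector $x/\theta$ is feasible for the cut relaxation of the Steiner forest problem given by the classes. So (a) follows from the 2-approximation of Goemans and Williamson (1995). For (b), take a cut tree of Gomory and Hu (1961), contract its edges of value greater than $\theta$, and choose any root. □

We order the classes so that descendants come before their ancestors.

### 4.3 The linear model

Fix a rational $0<\alpha\le1/10$ and put $\theta=\alpha/48$. The outer polytope is
$$P=\{x=(x_0,\dots,x_K)\mid 0\le x_0\le\dots\le x_K\le1,\ \ c\cdot x_k\le2^k\text{ for all }k\}.$$
It contains the vector $z^*$ formed by the incidence vectors of the sets $F_k^*$.

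Given $x\in P$, apply Lemma 2 to each $x_k$. Let $G_k$ be the graph with the classes of phase $k$ contracted and loops removed, and denote the sets in (b) by $S_{kv}$. The classes become coarser as $k$ grows.

For each class $v$ of phase $k$, there are variables $\xi_{kv}\in[0,1]^{E(G_k)}$ and $y_{kvi}\in[0,1]$ for the other classes $i$. They describe the edges and the classes of a component that is *owned* by $v$. The constraints are
$$\xi_{kv}\text{ admits a flow of value }y_{kvi}\text{ from }v\text{ to }i\qquad\text{for all }k,v,i, \tag{2}$$
$$\sum_v c\cdot\xi_{kv}\le2^k\qquad\text{for all }k, \tag{3}$$
$$\sum_{v\ne i} y_{kvi}\le\theta\qquad\text{for all }k,i. \tag{4}$$
Constraint (2) is written with flow variables in $[0,1]$. Constraint (4) states that a class rarely belongs to a component owned by another class. Let $Q(x)$ be the resulting polytope. It contains 0.

The optimal sequence defines a vector $\gamma^*$ of these variables. Each component of $F_k^*$ in $G_k$ is owned by its last class, and the owner's variables indicate the edges and the other classes of this component. Clearly, $\gamma^*$ satisfies (2) and (3).

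It may violate (4). However, if class $i$ is not an owner, its component contains a later class, which lies outside $S_{ki}$. Thus
$$\sum_{v\ne i} y^*_{kvi}\le z_k^*(\delta(S_{ki})). \tag{5}$$

## 5 An algorithm for arbitrary deadlines

### 5.1 Basic idea

Every point of $Q(x)$ is rounded to a vector $h$ by an all-or-nothing rule. If the model offers a class an $\alpha$-fraction of what it needs, the class is to be served completely by road. Otherwise, its whole need is met by fictitious supply.

Formally, start with $h=0$ and treat the phases in increasing order. We drop the index $k$ from the variables. At the start of phase $k$, call a class $i$ a *source* if $a_i=(b_k+h)(i)$ is positive. Call a class $v$ a *sink* if its need $q_v=-(b_k+h)(v)$ is positive.

For a sink $v$, put $R_v=c\cdot\xi_v/\alpha$. Let $N_v$ be the set of sources within distance $R_v$ of $v$ in $G_k$. The sink is *accepted* if
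$$\sum_{i\in N_v}y_{vi}\min\{a_i,q_v\}\ge\alpha q_v. \tag{6}$$
Otherwise it is *rejected*, and $h$ is increased by $q_v$ at one node of $v$. Note that $h$ stays integral and that a rejection does not affect the other classes of this phase.

We show in Sect. 5.2 that the resulting $h$ always admits cheap covers. Its size is bounded in Sect. 5.3, and a good point of the model is found in Sect. 5.4.

### 5.2 Serving the accepted classes

Accepted sinks compete for sources, and each of them must be served in full. The following lemma shows that a constant amount of slack resolves all conflicts at a constant factor in cost. Randomness is used only to prove existence.

A *packet* for sink $v$ is a pair $(T,f)$. Here $T$ is a connected subgraph containing $v$, and $f$ assigns amounts $0\le f_i\le a_i$ to the sources in $T$, with $\sum_if_i\le q_v$.

**Lemma 3** *Suppose that each sink $v$ has finitely many packets with weights $\nu(T,f)\ge0$. Summing over its packets, put $m_{vi}=\sum\nu f_i/a_i$ and $A_v=\sum\nu\,c(T)$. Assume that*
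$$\sum_i a_im_{vi}=q_v\quad\text{for all }v,\qquad\sum_v m_{vi}\le\frac1{48}\quad\text{for all }i.$$
*Then some edge set of cost at most $192\sum_vA_v$ allows all sinks to be served completely and simultaneously.*

*Proof* We treat the sinks one after another. Sink $v$ is assigned a fraction $U_{vi}$ of source $i$. Each source has a *reserve* $r_i$, which starts at $1/2$ and changes by $24m_{vi}-U_{vi}$ when $v$ is treated. Thus $r_i\le1$ throughout. We keep all reserves positive, which implies $\sum_vU_{vi}<1$. We also maintain $\mathbb E[1/r_i]\le2$.

Condition on all earlier steps. Write $q=q_v$ and $m_i=m_{vi}$, and put
$$H=\sum_i\frac{a_im_i}{q}\cdot\frac1{r_i}\ge1,\qquad N=48H.$$
Draw each packet independently a Poisson number of times with mean $N\nu(T,f)$. Define
$$X_i=\frac2N\sum_{\text{drawn}}\frac{f_i}{a_i},\qquad\kappa_i=\max\Big\{24m_i,\frac{r_i}2\Big\},\qquad U_{vi}=\min\{X_i,\kappa_i\}.$$
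Then $\mathbb E X_i=2m_i$ and $\mathbb E X_i^2\le4m_i^2+4m_i/N$.

*The sink is served with probability at least $1/2$.* The sum $\sum_ia_iX_i$ has mean $2q$ and variance at most $4q^2/N\le q^2/12$. By Chebyshev's inequality, it is below $3q/2$ with probability at most $1/3$. Since $(X-\kappa)^+\le X^2/(4\kappa)$, the amount lost by truncation satisfies
$$\mathbb E\sum_ia_i(X_i-U_{vi})\le\sum_ia_im_i\Big(\frac1{24}+\frac2{Nr_i}\Big)=\frac q{12}.$$
It exceeds $q/2$ with probability at most $1/6$. So $\sum_ia_iU_{vi}\ge q$ with probability at least $1/2$.

We condition the draw on this event and select the edges of all drawn packets. Conditioning at most doubles the expectation of a nonnegative variable. Hence $\mathbb E U_{vi}\le4m_i$, and the expected cost of the step is at most $2NA_v=96HA_v$.

*The reserves stay large.* Let $r_i'$ be the new reserve. If $24m_i\ge r_i/2$, then $U_{vi}\le24m_i$ and so $r_i'\ge r_i$. Otherwise $r_i/2\le r_i'\le3r_i/2$, and
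$$\frac1{r_i'}-\frac1{r_i}=\frac{U_{vi}-24m_i}{r_ir_i'}\le\frac{2U_{vi}-16m_i}{r_i^2}.$$
The right-hand side has nonpositive expectation. This proves both invariants.

Finally, $H$ is a fixed convex combination of the numbers $1/r_i$, so $\mathbb E H\le2$. The expected total cost is at most $192\sum_vA_v$, and some outcome is no more expensive. □

**Lemma 4** *Let $h$ be obtained by rounding any point of $Q(x)$, where $x\in P$. For every $k$, the vector $b_k+h$ has a cover of cost at most $1056\cdot2^k/\alpha$.*

*Proof* Let $v$ be an accepted sink of phase $k$, and let $\bar M\ge\alpha q_v$ be the left-hand side of (6). By (2), we can draw a tree $T$ in $G_k$ according to Fact 3. Mark some of its sources at random, so that each $i\in N_v$ is marked with overall probability exactly $y_{vi}$ and no other source is marked.

Walk around $T$ starting at $v$, and collect $\min\{a_i,q_v\}$ at the first visit to each marked source $i$. The collected amount $M$ has mean $\bar M$. Cut the walk whenever the collected amount reaches a positive multiple of $q_v$, splitting the amount of a source if necessary. There are at most $M/q_v$ cuts, and each is within distance $R_v$ of $v$. Join each piece to $v$ by a shortest path from its starting point. This gives packets of total cost at most $2c(T)+R_vM/q_v$.

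Weight every packet by $q_v/\bar M$ times the probability of the outcome that produced it. Then
$$\sum_ia_im_{vi}=q_v,\qquad m_{vi}\le\frac{y_{vi}}\alpha,\qquad A_v\le\frac{4c\cdot\xi_v}\alpha+R_v=\frac{5c\cdot\xi_v}\alpha.$$
By (4), $\sum_vm_{vi}\le\theta/\alpha=1/48$. By Lemma 3 and (3), all accepted sinks can be served in $G_k$ at cost at most $960\cdot2^k/\alpha$. Connecting the nodes of each class costs at most $96\cdot2^k/\alpha$ by Lemma 2.

Rejected sinks have no need left, so we have a cover of $b_k+h$ at the end of phase $k$. Later phases only increase $h$. □

### 5.3 Bounding the fictitious supply

**Lemma 5** *When $\gamma\in Q(x)$ is rounded to $h$, one can also compute a vector $\ell$ with entries in $[0,1]$ such that*
$$\ell\cdot\gamma\le3\alpha\qquad\text{and}\qquad(1-\ell\cdot\gamma^*)\,h(V)\le\mathrm{OPT}.$$

*Proof* If $h=0$, take $\ell=0$. Otherwise, for each sink $v$ rejected in some phase $k$, define a linear function of the variables $\gamma'=(\xi',y')$ by
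$$\ell_v(\gamma')=\sum_{u\ne v}y'_{uv}+\sum_e\min\Big\{1,\frac{c_e}{R_v}\Big\}\xi'_{v}(e)+\sum_{i\in N_v}\min\Big\{1,\frac{a_i}{q_v}\Big\}y'_{vi}.$$
If $R_v=0$, the coefficients of the second sum are taken to be 1. In this case $\xi_v=0$.

At $\gamma'=\gamma$, each of the three sums is at most $\alpha$. This follows from (4), from the definition of $R_v$ and from the failure of (6), respectively. Let $\ell$ be the convex combination of these functions over all rejections in all phases, with weights $q_v/h(V)$. Then $\ell\cdot\gamma\le3\alpha$.

Let $\mathcal C_k$ be the partition of $V$ given by the components of $F_k^*$ in $G_k$. These partitions become coarser as $k$ grows. During the rounding we maintain a vector $h'\ge0$, initially $h^*$, such that in phase $k$
$$(b_{k'}+h+h')(C)\ge0\qquad\text{for all }k'\ge k\text{ and }C\in\mathcal C_{k'}. \tag{7}$$
This holds initially by (1).

Suppose that $v$ is about to be rejected in phase $k$, and let $C\in\mathcal C_k$ contain $v$. Put
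$$\Delta_v=\min\{q_v,\ ((b_k+h)(C))^-\}.$$
By (7), $h'(C)\ge\Delta_v$. Decrease $h'$ within $C$ by a total of $\Delta_v$, while $h$ increases by $q_v\ge\Delta_v$ within $C$. Every set in (7) contains $C$ or is disjoint from it, so (7) is preserved. Summing over all rejections in all phases gives
$$\sum\Delta_v\le h^*(V)=\mathrm{OPT}. \tag{8}$$

We claim that $\Delta_v\ge q_v(1-\ell_v(\gamma^*))$. This is clear if $\ell_v(\gamma^*)\ge1$. Otherwise, the first sum in $\ell_v$ shows that $v$ owns $C$. The second shows that all sources in $C$ belong to $N_v$. Since $(b_k+h)(C)\le-q_v+\sum_{i\in N_v}a_iy^*_{vi}$, we get
$$q_v-\Delta_v\le\sum_{i\in N_v}\min\{a_i,q_v\}\,y^*_{vi}\le q_v\ell_v(\gamma^*).$$
The claim and (8) give the second inequality of the lemma. □

### 5.4 General structure

**Theorem 2** *For every rational $0<\varepsilon\le1$, a deterministic algorithm finds a sequence $\omega$ with*
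$$\mathrm{late}_\sigma(\omega)\le(1+\varepsilon)\,\mathrm{OPT},\qquad\sigma=O(1/\varepsilon).$$
*Its running time is polynomial in the input size and $1/\varepsilon$.*

*Proof* Put $\alpha=\varepsilon/10$. We apply Fact 4 in two nested loops.

*Inner loop.* Given $x\in P$, apply Fact 4 to $Q(x)$ with $\eta=\alpha$ and the vectors $\ell$ of Lemma 5. Their average $\bar\ell$ satisfies $\bar\ell\cdot\gamma\le4\alpha$ for all $\gamma\in Q(x)$. By linear programming duality, we can compute multipliers $\pi_{ki}\ge0$ for (4) such that
$$\bar\ell\cdot\gamma\le4\alpha+\sum_{k,i}\pi_{ki}\Big(\sum_{v\ne i}y_{kvi}-\theta\Big) \tag{9}$$
for every $\gamma$ that satisfies (2), (3) and the variable bounds. Taking $\gamma=0$ gives $\sum\pi_{ki}\le4\alpha/\theta=192$.

Define $g(x)$ by $g(x)\cdot z=\sum_{k,i}\pi_{ki}\,z_k(\delta(S_{ki}))$. Its entries lie in $[0,192]$. Insert $\gamma^*$ into (9) and use (5) and Lemma 2(b). This yields
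$$\bar\ell\cdot\gamma^*\le4\alpha+g(x)\cdot(z^*-x). \tag{10}$$

*Outer loop.* Apply Fact 4 to $P$ with $\eta=\alpha$ and the vectors $g(x)$. Some generated point $x$ satisfies $g(x)\cdot(z^*-x)\le\alpha$. By (10), some iteration of its inner loop has $\ell\cdot\gamma^*\le5\alpha$. By Lemma 5, the vector $h$ of this iteration satisfies
$$h(V)\le\frac{\mathrm{OPT}}{1-5\alpha}\le(1+\varepsilon)\,\mathrm{OPT}.$$

Among all generated vectors $h$, keep one with the smallest sum. By Lemma 4 and Fact 1, we find a cover of each $b_k+h$ at cost $O(2^k/\varepsilon)$. Lemma 1 turns these covers into the required sequence. □

## 6 An algorithm for a common deadline

By Theorem 1, the factor $1+\varepsilon$ cannot be removed at constant speed. We now show that it can be removed if all demands have the same deadline $B\ge1$. In this case, we also allow an integer priority $w_j\ge0$ per unit of demand $j$.

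### 6.1 Losses and gains

For $X\subseteq V$ and $p\ge0$, let $b^p(X)$ be the supply of $X$ minus its demand of priority greater than $p$. If $X$ is served from its own supply in order of decreasing priority, its weighted unmet demand is
$$L(X)=\int_0^\infty (b^p(X))^-\,dp.$$
For a partition $\mathcal P$ of $V$ into *blocks*, the *loss* $L(\mathcal P)$ is the sum over its blocks. The loss $L(F)$ of an edge set is that of its components. We write $\mathcal P\vee D$ for the partition obtained by merging blocks that are joined by edges of $D$.

The *gain* of a family $\mathcal X$ of blocks is the decrease in loss when they are merged into one:
$$\Gamma(\mathcal X)=\int_0^\infty\min\Big\{\sum_{X\in\mathcal X}(b^p(X))^+,\ \sum_{X\in\mathcal X}(b^p(X))^-\Big\}\,dp\ \ge0. \tag{11}$$
In particular, merging never increases the loss. Call a family *$\beta$-connected* if it lies in a tree of cost at most $\beta$ in the graph with all blocks contracted.

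**Lemma 6** *The following can be computed in polynomial time.*

*(a) For a family $\mathcal X$, shares $m_X\ge0$ with sum $2\Gamma(\mathcal X)$ such that $\Gamma(\mathcal X\setminus\mathcal Y)\ge\Gamma(\mathcal X)-\sum_{X\in\mathcal Y}m_X$ for all $\mathcal Y\subseteq\mathcal X$.*

*(b) For a family $\mathcal U$ and a number $\beta$, a $5\beta$-connected subfamily, with a connecting tree, whose gain is at least that of every $\beta$-connected subfamily of $\mathcal U$.*

*Proof* (a) For each $p$, distribute the minimum in (11) proportionally among the blocks with $b^p(X)>0$, and once more among those with $b^p(X)<0$. No block receives more than $|b^p(X)|$. After $\mathcal Y$ is removed, both sums are therefore at least the old minimum less the amount given to $\mathcal Y$. Integrate over $p$.

(b) Put $\varphi_X(p)=L(X)+\int_0^pb^u(X)\,du$. As $b^u(X)$ is nondecreasing in $u$, this function is convex and has minimum 0. Applying the same observation to the union of a family gives
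$$\Gamma(\mathcal X)=\min_{p\in W}\sum_{X\in\mathcal X}\varphi_X(p),$$
where $W$ consists of 0 and the priorities.

Let $\Gamma^*$ be the best gain of a $\beta$-connected subfamily, and guess one of its blocks as a root. For each $p\in W$, give the blocks of $\mathcal U$ the integer prizes $\varphi_X(p)$ and all other blocks prize 0. Fact 2 and binary search on the quota yield a rooted tree $T_p$ of cost at most $5\beta/2$ whose prize is at least $\Gamma^*$.

Now evaluate the fixed tree $T_p$ at the other points of $W$. By convexity, its prize is at least $\Gamma^*$ at all smaller points or at all larger points. Take the largest $p$ for which the first alternative holds. It exists, since $p=0$ qualifies. The next point $p'$ of $W$, if there is one, satisfies the second alternative.

Prizes are nonnegative, so $T_p\cup T_{p'}$ has prize at least $\Gamma^*$ on all of $W$. If there is no $p'$, then $T_p$ alone has this property. The blocks of $\mathcal U$ in this subgraph thus have gain at least $\Gamma^*$. We try all roots and all pairs of trees and return the best family. □

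### 6.2 A pass through the classes

Fix $x\in[0,1]^E$ with $c\cdot x\le B$, and apply Lemma 2 with $\theta=1/25$. Let $\mathcal B$ consist of $B$ and the powers of two $1,2,4,\dots$ below $B$. A merge found by Lemma 6(b) with $\beta\in\mathcal B$ is *billed* $\beta$. Its edges cost at most $5\beta$.

Let $\lambda>0$. To *saturate* a family of blocks, we repeatedly apply Lemma 6(b) to it for all $\beta\in\mathcal B$ and perform a merge of gain at least $\lambda\beta$, as long as one is found. Afterwards,
$$\text{every }a\text{-connected subfamily has gain at most }2\lambda a\qquad(a=0,1,\dots,B). \tag{12}$$

A *pass* with parameter $\lambda$ starts with the classes as blocks. It treats each class $v$, descendants first, in two steps.

*Step 1* Saturate the blocks in $S_v\setminus v$.

*Step 2* Apply Lemma 6(b) to the blocks in $S_v$ for all $\beta\in\mathcal B$. Perform the one merge that maximizes gain minus $\lambda\beta$. Doing nothing, with bill 0, is also an option.

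The pass is *cut off* as soon as its total bill reaches $5B$. Otherwise it is *complete*. In either case, the total bill is below $6B$.

Let $F^*$ minimize $L(F)$ subject to $c(F)\le B$, and put $L^*=L(F^*)$. Call a class $v$ *crossed* if $F^*$ has an edge in $\delta(S_v)$. For weights $\mu$ on the classes, let $\mu^*$ be the total weight of the crossed classes.

**Lemma 7** *For a pass with total bill $a$ and final partition $\mathcal P$, one can compute weights $\mu_v\ge0$, without knowing $F^*$, such that $\sum_v\mu_v\le2a$ and*
$$L(\mathcal P\vee F^*)\le L^*+\lambda(2B-a+\mu^*). \tag{13}$$
*If the pass is complete, the same bound holds for $L(\mathcal P)$.*

*Proof* We maintain an edge set $D$, initially $F^*$. After Step 2 of an uncrossed class $v$, all edges within $S_v$ are deleted from $D$. For the current partition $\mathcal P$, let
$$\Psi=L(\mathcal P\vee D)+2\lambda c(D).$$
Initially $\Psi\le L^*+2\lambda B$.

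Consider Step 1 of a class $v$, possibly cut off, with bill $a'>0$ and total gain $\Gamma'\ge\lambda a'$. Apply Lemma 6(a) to each family of old blocks that has become one block. For each child $u$ of $v$, let $m_u$ be the sum of the shares of the old blocks in $S_u$. Then $\sum_um_u=2\Gamma'$. Add $a'm_u/\Gamma'$ to $\mu_u$.

No edge of $D$ touches $S_u$ if the child $u$ is uncrossed. The old blocks in such sets are thus also blocks of $\mathcal P\vee D$, and merging them lowers $\Psi$ by their full gain. By Lemma 6(a), $\Psi$ decreases by at least
$$\Big(\Gamma'-\sum_{u\text{ crossed}}m_u\Big)^+\ge\lambda a'-\lambda\sum_{u\text{ crossed}}\frac{a'm_u}{\Gamma'}.$$

Now consider Step 2, with bill $a''$ and gain $\Gamma''$. Add $a''$ to $\mu_v$. If $v$ is crossed, we only use that $\Psi$ does not increase.

Otherwise, neither a block nor an edge of $D$ leaves $S_v$. Let $D_v$ be the edges of $D$ within $S_v$, and consider the components they form on the blocks in $S_v$ before Step 2. One component contains $v$. If its edges cost $c_0$, its gain is at most $\Gamma''-\lambda a''+2\lambda c_0$ by the choice in Step 2. All other components are subject to (12). So $D_v$ lowers the loss by at most $\Gamma''-\lambda a''+2\lambda c(D_v)$. Performing the merge and deleting $D_v$ therefore decreases $\Psi$ by at least $\lambda a''$.

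In total, $\sum_v\mu_v\le2a$, and $\Psi$ decreases by at least $\lambda(a-\mu^*)$. Since $L(\mathcal P\vee F^*)\le\Psi$, we obtain (13). The root is never crossed, so a complete pass ends with $D=\emptyset$ and $\Psi=L(\mathcal P)$. □

### 6.3 Combining two passes

A complete pass comes close to the optimum. A pass that is cut off yields edges that, together with $F^*$, do better than the optimum. The algorithm uses one pass of each kind.

**Theorem 3** *For arbitrary priorities and every integer $B\ge1$, a deterministic polynomial-time algorithm finds an edge set $F$ with*
$$c(F)\le140B\qquad\text{and}\qquad L(F)\le\min\{L(F')\mid c(F')\le B\}.$$

*Proof* For a given $x$, start with $\lambda=L(\emptyset)+1$. This pass makes no merge and is complete. Halve $\lambda$ and start a new pass, until a pass is cut off or a pass with $\lambda\le1/(4B)$ is complete.

*Case 1: no pass is cut off.* Return the edges of the last pass, and let $\mu$ be its weights. If $\mu^*\le B$, the loss is at most $L^*+3\lambda B<L^*+1$ by Lemma 7. Losses are integers, so it is at most $L^*$.

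*Case 2: the pass for $2\lambda$ is complete and the pass for $\lambda$ is cut off.* Let $\mathcal P_1$ and $\mathcal P_2$ be their partitions, and let $\mu$ be the sum of their weights. Start from the finest common coarsening of $\mathcal P_1$ and $\mathcal P_2$. Saturate all blocks with parameter $\lambda$, but stop if the additional bill reaches $6B$. Let $\mathcal P$ be the result, and return the edges of both passes and of this saturation.

Suppose that $\mu^*\le B$. By Lemma 7,
$$L(\mathcal P_1)\le L^*+6\lambda B\qquad\text{and}\qquad L(\mathcal P_2\vee F^*)\le L^*-2\lambda B.$$
If the additional bill reaches $6B$, the saturation gains at least $6\lambda B$, so $L(\mathcal P)\le L^*$. Otherwise, (12) applies to the components of $F^*$ and gives
$$L(\mathcal P)\le L(\mathcal P\vee F^*)+2\lambda B\le L(\mathcal P_2\vee F^*)+2\lambda B\le L^*.$$

In both cases, we add the edges of Lemma 2(a), which cost at most $50B$. Then every block lies within one component of the returned set, so the loss of this set is at most that of the partition. The bills sum to at most $5B+6B+7B$. Hence the total cost is at most $50B+5\cdot18B=140B$.

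It remains to find $x$ with $\mu^*\le B$. We have $\sum_v\mu_v\le2(5B+6B)=22B$. Define $g(x)$ by
$$g(x)\cdot z=\frac1B\sum_v\mu_v\,z(\delta(S_v)).$$
Its entries lie in $[0,22]$, and $g(x)\cdot x\le22/25$. Apply Fact 4 to $\{x\in[0,1]^E\mid c\cdot x\le B\}$ with $\eta=1/10$. For the incidence vector $z^*$ of $F^*$, some generated point satisfies $\mu^*/B\le g(x)\cdot z^*<1$. We output a returned set of minimum loss. □

### 6.4 Consequences

For part (c) below, assume that the total supply is at least the total demand, and allow late deliveries. A unit delivered to demand $j$ at time $\tau$ has *tardiness* $(\tau-t_j)^+$.

**Corollary 1** *Each of the following can be found in deterministic polynomial time.*

*(a) For an attainable bound on the weighted unmet demand, an edge set that respects the bound at no more than 140 times the minimum cost. With unit priorities, this is partial GP2P.*

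*(b) For fixed priorities, one sequence such that, for every integer $B\ge1$, the edges cleared by time $560B$ at speed 1 have no greater loss than any edge set of cost at most $B$.*

*(c) For arbitrary deadlines, a sequence and deliveries at speed 560 whose total unweighted tardiness is at most the minimum possible at speed 1.*

*Proof* (a) Check the empty set first. Theorem 3 meets the bound whenever $B$ is at least the minimum cost. Binary search therefore finds a successful $B$ that does not exceed this cost.

(b) Compute $F_k$ by Theorem 3 with budget $2^k$, for $k=0,\dots,\lceil\log_2c(E)\rceil$, and clear these sets in order. If $2^{k-1}<B\le2^k$, then $F_k$ is finished by time $280\cdot2^k<560B$.

(c) Let $d_\tau(C)$ be the demand in $C$ that is due by time $\tau$. For a fixed sequence, the minimum total tardiness is
$$\int_1^\infty\sum_C\big(d_\tau(C)-s(C)\big)^+\,d\tau, \tag{14}$$
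where $C$ ranges over the components at time $\tau$. Indeed, the integrand is a lower bound on the overdue amount. It is attained at all times by serving only demands that are due, and serving them as early as possible.

For $k\ge1$, use the priorities $w_j=\min\{2^{k-1},(2^k-t_j)^+\}$. The substitution $p=2^k-\tau$ shows that $L(F)$ equals the part of (14) over $[2^{k-1},2^k)$ if the cleared set is $F$ throughout this interval. No sequence at speed 1 clears more than cost $2^k$ before the interval ends.

Compute $F_k$ by Theorem 3 with these priorities and budget $2^k$, for $1\le k\le\lceil\log_2c(E)\rceil$. Clear these sets in order, followed by all remaining edges. At speed 560, $F_k$ is finished by time $2^{k-1}$. On each interval, our part of (14) is thus at most that of an optimal sequence. After the last interval, the whole network is cleared and the integrand is zero. □

## 7 Conclusion

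We have determined, up to a constant factor and assuming P ≠ NP, how much clearance speed an efficient algorithm needs for the basic road clearance and distribution model when deadlines may be missed. With times encoded in binary, a late amount within factor $1+\varepsilon$ of the optimum requires speed $\Theta(1/\varepsilon)$. For total tardiness and for a common deadline, a constant speed already gives the optimal service level.

The constants are large and have not been optimized, and we make no claim about performance in practice. Two theoretical questions remain. Theorem 1 uses clearance times of very different magnitudes, so it leaves open whether a better trade-off is possible when all clearance times equal one. Furthermore, Theorem 2 counts all late units equally, and we have not extended it to priorities combined with many deadlines.

## References

Averbakh I, Pereira J (2015) Network construction problems with due dates. Eur J Oper Res 244:715–729

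Bang-Jensen J, Frank A, Jackson B (1995) Preserving and increasing local edge-connectivity in mixed graphs. SIAM J Discrete Math 8:155–178

Bansal N, Khot S (2010) Inapproximability of hypergraph vertex cover and applications to scheduling problems. In: Proceedings of ICALP

Blum A, Chalasani P, Coppersmith D, Pulleyblank B, Raghavan P, Sudan M (1994) The minimum latency problem. In: Proceedings of STOC

Briskorn D, Kimms A, Olschok D (2020) Simultaneous planning for disaster road clearance and distribution of relief goods: a basic model and an exact solution method. OR Spectrum 42:591–619

Carr RD, Fleischer LK, Leung VJ, Phillips CA (2000) Strengthening integrality gaps for capacitated network design and covering problems. In: Proceedings of SODA

Çelik M, Ergun Ö, Keskinocak P (2015) The post-disaster debris clearance problem under incomplete information. Oper Res 63:65–85

Even G, Kortsarz G, Slany W (2005) On network design problems: fixed cost flows and the covering Steiner problem. ACM Trans Algorithms 1:74–101

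Friggstad Z, Salavatipour MR, Sun H (2025) Approximation algorithms for the generalized point-to-point problem. In: Proceedings of WADS, LIPIcs 349, article 28

Garg N (2005) Saving an epsilon: a 2-approximation for the k-MST problem in graphs. In: Proceedings of STOC

Goemans MX, Williamson DP (1995) A general approximation technique for constrained forest problems. SIAM J Comput 24:296–317

Gomory RE, Hu TC (1961) Multi-terminal network flows. J SIAM 9:551–570

Guruswami V, Lee E (2018) Strong inapproximability results on balanced rainbow-colorable hypergraphs. Combinatorica 38:547–599

Haimovich M, Rinnooy Kan AHG (1985) Bounds and heuristics for capacitated routing problems. Math Oper Res 10:527–542

Hajiaghayi MT, Khandekar R, Kortsarz G, Nutov Z (2016) On fixed cost k-flow problems. Theory Comput Syst 58:4–18

Kalinowski T, Matsypura D, Savelsbergh MWP (2015) Incremental network design with maximum flows. Eur J Oper Res 242:51–62

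Kalyanasundaram B, Pruhs K (2000) Speed is as powerful as clairvoyance. J ACM 47:617–643

Nurre SG, Cavdaroglu B, Mitchell JE, Sharkey TC, Wallace WA (2012) Restoring infrastructure systems: an integrated network design and scheduling (INDS) problem. Eur J Oper Res 223:794–806

Nutov Z, Vaknin A (2025) Approximation and parameterized algorithms for covering disjointness-compliable set families. arXiv:2512.20180

Post I, Swamy C (2015) Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. In: Proceedings of SODA

Zhao J, Xiao M (2026) A local-to-global approximation framework for covering disjointness-compliable set families. arXiv:2611.29237

Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. In: Proceedings of ICML
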